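\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\title[Fourth moments of random volumes]{Fourth moments of random
crosspolytopes and simplices in 1-symmetric bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of Meckes's formula for the fourth moment of the
volume of a random crosspolytope in a 1-symmetric convex body in $\R^n$,
$n \ge 2$. The proof replaces the uniform measure by a Gaussian measure
plus $n$ signed point masses, and uses no sums over permutations,
recurrences or generating functions. It also gives the fourth moment for a
random simplex in such a body. We recover from these formulas the
asymptotics of the $n$th roots of the expected volumes in $B_q^n$, for
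fixed $1 \le q \le \infty$.
\end{abstract}

\maketitle

\section{Introduction} \label{S:intro}

Let $K \subset \R^n$ be a convex body with $K = -K$, write $|K|$ for its
volume, and let $X_0, \ldots, X_n$ be independent and uniform in $K$. The
normalized volumes of a random simplex and a random crosspolytope in $K$
are
$$U_K = \frac{|\conv\{X_0, \ldots, X_n\}|}{|K|}, \qquad
  V_K = \frac{|\conv\{\pm X_1, \ldots, \pm X_n\}|}{|K|}.$$
Call $K$ \emph{1-symmetric} if it is preserved by permutations and sign
changes of the coordinates. The basic examples are the unit balls $B_q^n$
of $\ell_q^n$.

Following a suggestion of Kingman \cite{Kingman}, Meckes \cite{Meckes}
studied these volumes through their even moments. His main result, from
which he obtained the asymptotic behavior of $(\E V_{B_q^n})^{1/n}$ and
$(\E U_{B_q^n})^{1/n}$, is the following \cite[Proposition 4]{Meckes}.

\begin{thm}[Meckes] \label{T:main}
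If $n \ge 2$ and $K \subset \R^n$ is a 1-symmetric convex body, then
$$\E V_K^4 = \frac{16^n (n+1)(n+2)}{2 (n!)^2 |K|^{n+4}}
    \left( \int_K x_1^2 x_2^2 \, dx \right)^n \varphi(A_K - 3, n),$$
where $A_K = \int_K x_1^4 \, dx \big/ \int_K x_1^2 x_2^2 \, dx$ and
\begin{align}
\varphi(t,n) &= \sum_{k=0}^n
    \frac{(n+1-k)(n+2-k)}{(n+1)(n+2)} \, \frac{t^k}{k!} \label{E:phi1} \\
&= \left( 1 - \frac{2t}{n+2} + \frac{t^2}{(n+1)(n+2)} \right)
    \sum_{k=0}^n \frac{t^k}{k!}
    + \frac{t^{n+1}}{(n+1)!} - \frac{t^{n+2}}{(n+2)!}. \label{E:phi2}
\end{align}
\end{thm}

Since $V_K$ is a multiple of $|\det(X_1, \ldots, X_n)|$, this is a
statement about random determinants. Its counterpart for independent,
identically distributed symmetric entries is due to Nyquist, Rice and
Riordan \cite{NRR}. The simplest proofs of that counterpart known to us are
those of Beck \cite[Section 2.1]{Beck1} and of Beck, Lv and Potechin
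\cite[Proposition 14]{BLP2}, and they apply equally to Theorem
\ref{T:main}. Like the proof in \cite{Meckes}, they expand $\det^4$ over
quadruples of permutations, identify the quadruples which contribute, check
their signs, and enumerate them with an exponential generating function.
Meckes finds the generating function from a recurrence and a differential
equation. The later proofs find it by counting derangements with weight $3$
for each cycle.

The proof given here has none of these steps. After scaling, the uniform
measure on $K$ integrates quartic forms exactly as a Gaussian measure plus
point masses at the coordinate vectors does. We may therefore suppose that
each column of the determinant is either Gaussian or a coordinate vector,
and the $k$th term of \eqref{E:phi1} is the contribution of the matrices
with $k$ columns of the second kind.

Comparison with the Gaussian case is not a new idea. The closest precedent
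is the treatment of the sixth moment by Beck, Lv and Potechin \cite{BLP1},
\cite[Section 4]{BLP2}, who split the fourth moment $m_4$ of an entry as
$3 + (m_4 - 3)$ in an inclusion--exclusion over tables of permutations.
Also related is the differential identity for the dependence of $\E \det^k$
on the $k$th moment of the entries, which \cite[equation (3)]{Beck1} quotes
from Pr\'ekopa \cite{Prekopa}; for $k = 4$ it corresponds to
differentiating \eqref{E:main} below in $t$. The evaluation of Gaussian
determinants as products of distances is classical. Our contribution is to
make the splitting on the law of a whole column, before anything is
expanded, so that the tables never appear.

Section \ref{S:gen} contains the entire proof of Theorem \ref{T:main}. In
Section \ref{S:sym} we use the same argument to compute $\E U_K^4$ for
1-symmetric $K$, which is not done in \cite{Meckes}, and we deduce the
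asymptotics for $B_q^n$. For completeness, Section \ref{S:ball} derives the
remaining moment formula of \cite{Meckes}, which concerns the Euclidean
ball. The extremal property of ellipsoids recalled at the start of
\cite{Meckes} is taken there from earlier work, and we do not treat it.

\section{General observations} \label{S:gen}

Lower case letters denote the coordinates of a vector, and $e_1, \ldots,
e_m$ is the standard basis of $\R^m$.

\begin{prop} \label{T:det}
Let $Y$ be a random vector in $\R^m$ with finite fourth moments. Suppose
that $\E y_i^4 = 3 + t_i$ for each $i$, that $\E y_i^2 y_j^2 = 1$ for
$i \ne j$, and that all other monomials of degree four have mean zero. If
$Y_1, \ldots, Y_m$ are independent copies of $Y$, then
\begin{equation} \label{E:det}
\E \det(Y_1, \ldots, Y_m)^4 = \frac{m!}{2}
    \sum_{I \subset \{1, \ldots, m\}} (m - |I| + 2)! \prod_{i \in I} t_i.
\end{equation}
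\end{prop}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^m$. Each monomial of
degree four has the same integral with respect to the law of $Y$ as with
respect to the signed measure
$$\nu = \gamma + t_1 \delta_{e_1} + \cdots + t_m \delta_{e_m}.$$
Since $\det^4$ is homogeneous of degree four in each column, we may replace
the law of $Y$ by $\nu$ one column at a time. Thus the left side of
\eqref{E:det} is $\int \det^4 d\nu^{\otimes m}$.

Multiply out $\nu^{\otimes m}$. In each term, every column is either
Gaussian or equal to some $e_i$, in which case it carries the weight $t_i$.
A term which uses the same $e_i$ twice vanishes. In any other term, the
coordinate vectors used are indexed by a set $I$, and $r = m - |I|$ columns
are Gaussian. For a given $I$ there are $m!/r!$ such terms. In each of
them, expanding along the coordinate vectors leaves $\pm \det G_r$, where
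$G_r$ is an $r \times r$ matrix of independent standard Gaussian variables.

Now $|\det G_r|$ is the product of the distances from each column to the
span of the preceding ones. Given the preceding columns, the $j$th distance
is the length of a standard Gaussian vector of dimension $\ell = r - j +
1$, so its fourth moment is $3\ell + \ell(\ell - 1) = \ell(\ell + 2)$. Hence
$$\E (\det G_r)^4 = \prod_{\ell=1}^r \ell(\ell+2) = \frac{r!\,(r+2)!}{2},$$
also when $r = 0$. So $I$ contributes $\frac12 m!\,(r+2)! \prod_{i \in I}
t_i$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $X$ be uniform in $K$, and put $b = \E x_1^2 x_2^2$. By 1-symmetry,
$Y = b^{-1/4} X$ satisfies the hypotheses of Proposition \ref{T:det} with
every $t_i$ equal to $t = A_K - 3$. With $\varphi$ as in \eqref{E:phi1}, we
get
\begin{equation} \label{E:main}
\E \det(X_1, \ldots, X_n)^4
    = b^n \frac{n!}{2} \sum_{k=0}^n \binom{n}{k} (n-k+2)!\, t^k
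    = b^n \frac{n!\,(n+2)!}{2} \varphi(t,n).
\end{equation}
Since $V_K = 2^n |\det(X_1, \ldots, X_n)| / (n!\,|K|)$ and $b = |K|^{-1}
\int_K x_1^2 x_2^2 \, dx$, this is the stated formula.

To pass from \eqref{E:phi1} to \eqref{E:phi2}, extend the sum to $k = n+2$,
which adds only zeros, and write the numerator as $(n+1)(n+2) - 2(n+1)k +
k(k-1)$. With $S_j = \sum_{k=0}^j t^k/k!$, the sum becomes
$S_{n+2} - \frac{2t}{n+2} S_{n+1} + \frac{t^2}{(n+1)(n+2)} S_n$, which is
\eqref{E:phi2}.
\end{proof}

\section{Random polytopes in 1-symmetric bodies} \label{S:sym}

In this section $n \ge 2$, $K$ is a 1-symmetric convex body, $X$ is uniform
in $K$, and
$$\sigma^2 = \E x_1^2, \qquad b = \E x_1^2 x_2^2, \qquad
    \beta_K = b/\sigma^4.$$
Because the $t_i$ in Proposition \ref{T:det} need not be equal, simplices
can be handled in the same way as crosspolytopes.

\begin{prop} \label{T:simplex}
For such $K$,
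\begin{equation} \label{E:second}
\E V_K^2 = \frac{4^n \sigma^{2n}}{n!\,|K|^2}, \qquad
\E U_K^2 = \frac{(n+1) \sigma^{2n}}{n!\,|K|^2},
\end{equation}
and
\begin{equation} \label{E:U4}
\E U_K^4 = \frac{(n+1) \sigma^4 b^{n-1}}{2 (n!)^3 |K|^4}
    \int_0^\infty s^2 (s + \beta_K - 3)(s + A_K - 3)^n e^{-s} \, ds.
\end{equation}
Moreover, with $T = \max\{|A_K - 3|, |\beta_K - 3|\}$,
\begin{equation} \label{E:ratio}
\frac{\E V_K^4}{(\E V_K^2)^2} \le \frac{(n+1)(n+2)}{2} \beta_K^n e^T,
\qquad
\frac{\E U_K^4}{(\E U_K^2)^2} \le \frac{(n+2)(n+3)}{2} \beta_K^{n-1} e^T.
\end{equation}
\end{prop}

The formulas \eqref{E:second} are well known. Values of $\E U_K^4$ for the
cube and the crosspolytope in dimensions up to five are listed in
\cite[Table 1.1]{Beck2}. In agreement with that table, \eqref{E:U4} gives
$1/2400$ for $B_\infty^2$, $701/839808000$ for $B_\infty^3$, and
$4259/5268480000$ for $B_1^3$. We prove the proposition at the end of the
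section, after applying it to $B_q^n$.

Fix $1 \le q \le \infty$, and put $\theta = 1/q$ and $g(s) = \Gamma(1 +
s\theta)$. Dirichlet's integral states that, for even integers $a_i \ge 0$,
$$\int_{B_q^n} x_1^{a_1} \cdots x_n^{a_n} \, dx
    = \frac{1}{g(n + a_1 + \cdots + a_n)}
    \prod_{i=1}^n \frac{2 g(a_i + 1)}{a_i + 1}.$$
So for $K = B_q^n$ we have $|K| = (2g(1))^n / g(n)$ and
$$\sigma^2 = \frac{g(3) g(n)}{3 g(1) g(n+2)}, \qquad
  A_K = \frac{9 g(1) g(5)}{5 g(3)^2}, \qquad
  \beta_K = \frac{g(n+2)^2}{g(n) g(n+4)}.$$
Substituting in \eqref{E:second} and Theorem \ref{T:main} gives the
explicit moments of \cite{Meckes}:
\begin{align}
\E V_{B_q^n}^2 &= \frac{g(n)^2}{n!}
    \left( \frac{g(3) g(n)}{3 g(1)^3 g(n+2)} \right)^n, \label{E:Bq2} \\
\E V_{B_q^n}^4 &= \frac{(n+1)(n+2) g(n)^4}{2 (n!)^2}
    \left( \frac{g(3)^2 g(n)}{9 g(1)^6 g(n+4)} \right)^n
    \varphi(A_{B_q^n} - 3, n). \notag
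\end{align}

Write $\|Z\|_p = (\E |Z|^p)^{1/p}$, and let $\simeq$ mean that the ratio of
the two sides tends to $1$ as $n \to \infty$. The next statement is in
\cite{Meckes} for $1 \le p \le 4$, and the use of H\"older's inequality in
its proof comes from there.

\begin{cor} \label{T:asymp}
For fixed $1 \le q \le \infty$ and $0 < p \le 4$,
$$\|V_{B_q^n}\|_p^{1/n} \simeq 2 \|U_{B_q^n}\|_p^{1/n}
    \simeq \sqrt{\frac{\alpha(1/q)}{n}}, \qquad \text{where }
    \alpha(\theta) = \frac{e^{1 - 2\theta} \Gamma(1 + 3\theta)}
        {3 \Gamma(1 + \theta)^3}.$$
\end{cor}

\begin{proof}
By Stirling's formula, $(n!)^{1/n} \simeq n/e$ and $g(n)^{2/n} g(n)/g(n+2)
\to e^{-2\theta}$. The case $p = 2$ therefore follows from \eqref{E:Bq2}
and the relation $\E U_K^2 = (n+1) 4^{-n} \E V_K^2$.

Let $Z$ be $V_{B_q^n}$ or $U_{B_q^n}$, and let $M = \E Z^4 / (\E Z^2)^2$.
The number $A_{B_q^n}$ does not depend on $n$, and $0 < \beta_{B_q^n} \le
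1$ because $\Gamma$ is log-convex. So \eqref{E:ratio} gives $1 \le M \le
C_q n^2$ for a constant $C_q$, whence $M^{1/n} \to 1$. For $2 \le p \le 4$
we have $\|Z\|_2 \le \|Z\|_p \le M^{1/4} \|Z\|_2$. For $0 < p < 2$,
H\"older's inequality
$$\E Z^2 \le (\E Z^p)^{2/(4-p)} (\E Z^4)^{(2-p)/(4-p)}$$
gives $M^{-(2-p)/(2p)} \|Z\|_2 \le \|Z\|_p \le \|Z\|_2$. In both cases
$\|Z\|_p^{1/n} \simeq \|Z\|_2^{1/n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{T:simplex}]
We have $U_K = |D| / (n!\,|K|)$, where $D$ is the determinant with columns
$(1, X_0), \ldots, (1, X_n) \in \R^{n+1}$.

If a random vector $Y$ in $\R^m$ has $\E y_i^2 = c_i$ and $\E y_i y_j = 0$
for $i \ne j$, then its law integrates quadratic forms as $\sum_i c_i
\delta_{e_i}$ does. Replacing one column at a time gives $\E \det(Y_1,
\ldots, Y_m)^2 = m!\, c_1 \cdots c_m$. Taking $Y = X$ and $Y = (1, X)$
proves \eqref{E:second}.

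Next let $Y = b^{-1/4} (\sqrt{b}/\sigma, X)$, with coordinates $y_0,
\ldots, y_n$. Then $\E y_0^4 = \beta_K$, $\E y_i^4 = A_K$ for $i \ge 1$,
and $\E y_i^2 y_j^2 = 1$ whenever $0 \le i < j \le n$. Any other monomial
of degree four is odd in some $y_i$ with $i \ge 1$, so has mean zero. Thus
Proposition \ref{T:det} applies with $m = n+1$, $t_0 = \beta_K - 3$ and
$t_1 = \cdots = t_n = A_K - 3$. Undoing the scaling of the rows,
\begin{equation} \label{E:D}
\E D^4 = \sigma^4 b^{n-1} \, \E \det(Y_0, \ldots, Y_n)^4.
\end{equation}
Since $(r+2)! = \int_0^\infty s^{r+2} e^{-s} \, ds$, the sum in
\eqref{E:det} equals $\int_0^\infty s^2 e^{-s} \prod_i (s + t_i) \, ds$.
This proves \eqref{E:U4}.

Finally, $\binom{m}{k} (m-k+2)! \le (m+2)!/k!$. So if every $|t_i| \le T$,
the right side of \eqref{E:det} is at most $\frac12 m!\,(m+2)!\, e^T$.
Using this bound in \eqref{E:main} and \eqref{E:D}, and dividing by the
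squares of the second moments, we obtain \eqref{E:ratio}.
\end{proof}

\section{Random crosspolytopes in $B_2^n$} \label{S:ball}

For rotation invariant laws, the product of distances used in Section
\ref{S:gen} yields every nonnegative moment. The following is
\cite[Proposition 7]{Meckes}, with the gamma factors regrouped. The
argument is the classical one, and we claim no novelty for it.

\begin{prop}
Let $1 \le k \le n$ and $0 \le s \le k$. Take $k$ independent points, $s$
of them uniform in $S^{n-1}$ and the rest uniform in $B_2^n$, and let $V$
be the $k$-dimensional volume of the convex hull of these points and their
negatives. For $p \ge 0$,
$$\E V^p = \left( \frac{2^k}{k!} \right)^p
    \left( \frac{n}{n+p} \right)^{k-s}
    \prod_{\ell = n-k+1}^{n}
    \frac{\Gamma(\frac{\ell+p}{2}) \Gamma(\frac{n}{2})}
         {\Gamma(\frac{\ell}{2}) \Gamma(\frac{n+p}{2})}.$$
\end{prop}

\begin{proof}
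The $p$th moment of the length of a standard Gaussian vector in $\R^\ell$
is $c_\ell = 2^{p/2} \Gamma(\frac{\ell+p}{2}) / \Gamma(\frac{\ell}{2})$.
Let $P$ be an orthogonal projection of rank $\ell$, and let $X$ be a
rotation invariant vector with Euclidean length $R$. As the length and
direction of $X$ are independent, the $p$th moment of the length of $PX$ is
$\E R^p$ times a constant which does not depend on the law of $R$. The
Gaussian case shows that this constant is $c_\ell / c_n$. Also, $\E R^p$ is
$1$ for the sphere and $n/(n+p)$ for the ball.

The volume $V$ is $2^k/k!$ times the product of the distances from each
point to the span of the preceding ones. Given the preceding points, the
$j$th distance is almost surely the length of a projection of rank $n - j +
1$ of the $j$th point. Multiplying the conditional moments gives the
formula.
\end{proof}

\end{document}
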